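\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\AT{\mathsf{AboveThreshold}}
\newcommand\Track{\mathsf{Track}}
\newcommand\can{\mathsf{can}}
\newcommand\peak{\mathsf{peak}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\cH{\mathcal{H}}
\newcommand\cW{\mathcal{W}}
\newcommand\cP{\mathcal{P}}
\newcommand\cB{\mathcal{B}}
\newcommand\cV{\mathcal{V}}
\newcommand\bz{\mathbf{z}}
\newcommand\TV{d_{\mathrm{TV}}}

\title{Private Online Prediction with Small Losses\\ for Every Privately Learnable Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
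\maketitle

\begin{abstract}
We study online prediction with an arbitrary, possibly infinite, set of experts under approximate differential privacy. We show that it is possible exactly when private learning from i.i.d.\ examples is possible. For classification, including infinite label sets and partial experts, we also determine the rate. Every privately learnable class has a private online learner with regret $\tilde O(\sqrt{L^\star}+1/\eps)$ against oblivious adversaries, where $L^\star$ is the loss of the best expert. Every other class forces linear regret, already when $L^\star=0$. For arbitrary bounded losses, we prove that stochastic, oblivious and adaptive adversaries give the same notion of private learnability. Our reductions use the batch learner as a black box, and their constants grow as a tower in its sample size. We show that this growth is unavoidable, even for classes that a non-private online learner can learn with one mistake.
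\end{abstract}

\section{Introduction}

In online prediction from experts, a learner commits to an action in each of $T$ rounds and then sees an example that determines its loss. Its regret is the amount by which its total loss exceeds $L^\star$, the total loss of the best expert. When the examples describe individuals, one asks that the whole sequence of actions satisfy differential privacy (DP)~\citep{DMNS06}.

For $N$ experts and an oblivious adversary, this requirement is known to be cheap. Li and Ye~\citep{LY26} obtained the small-loss bound $\tilde O(\sqrt{L^\star/\eps}+1/\eps)$. Asi et al.~\citep{AFKKST26} then obtained $\tilde O(\sqrt T+1/\eps)$, which shows that an oblivious adversary is no harder than a stochastic one. Both bounds hide powers of $\log N$, and so they say nothing when the experts form an infinite hypothesis class.

For infinite classes of total binary classifiers, the theory rests on the Littlestone dimension. Its finiteness is equivalent to private PAC learnability~\citep{ABLMM22} and to private online learnability~\citep{GL21,LWY25}. This route is closed in general. There are a partial class of Littlestone dimension one and a multiclass class of dimension two that cannot be learned privately at all~\citep{Sep26}. Two basic questions are therefore left open. For which sets of experts is private online prediction possible? And when it is possible, does privacy remain as cheap as it is for finitely many experts?

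\subsection{Our contribution}

We answer the first question for every bounded loss and the second for every classification problem. In classification the label set may be infinite, and an expert may be undefined at some points, where it is counted as wrong. The learner publishes an entire hypothesis in each round. Example spaces are countable throughout; Section~\ref{sec:prelim} has the definitions.

\begin{theorem}\label{thm:main}
Let $\gamma_0=10^{-6}$. For any classification problem, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $m$, a $(1,\gamma_0/m)$-DP algorithm given $m$ i.i.d.\ examples has expected error at most $1/4$ on every realizable distribution.
\item[(b)] For some $K$, a $(1,\gamma_0/K)$-DP online learner makes at most $K/4$ expected mistakes on every realizable sequence of length $K$.
\item[(c)] For some $K$ and all $T\ge2$, $0<\eps\le1$ and $0<\delta\le1/2$, an $(\eps,\delta)$-DP online learner has expected regret
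\[
\bigl(K\log(T/\delta)\bigr)^{O(1)}\cdot\Bigl(\sqrt{L^\star}+\frac1\eps\Bigr)
\]
against every oblivious adversary, without knowing $L^\star$.
\end{enumerate}
The exponent in (c) is absolute, and $K$ can be the value from (b) or a tower of twos of height $O(m)$. These conditions also give an adaptively $(\eps,\delta)$-DP learner with expected regret $(K\log(T/\delta))^{O(1)}\sqrt T/\eps$ against adaptive adversaries.
\end{theorem}

The theorem is a dichotomy. If (b) fails, then at every horizon every $(1,\gamma_0/T)$-DP learner has regret above $T/4$ on some sequence with $L^\star=0$. Otherwise the regret is $\tilde O(\sqrt{L^\star}+1/\eps)$. For small $\delta$, both terms are needed already for two experts that give different labels to one point: the first by the non-private lower bound~\citep{CBL06}, and the second by group privacy.

For general losses no common rate exists even without privacy, but the equivalence survives.

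\begin{theorem}\label{thm:general}
Consider any prediction problem with losses in $[0,1]$. Let $0<\gamma<1$, and suppose that a $(1,\gamma/m)$-DP algorithm given $m$ i.i.d.\ examples has expected excess risk at most $\alpha\ge0$ on every distribution. Then for all $T$, $0<\eps\le1$ and $0<\delta\le1/2$, an $(\eps,\delta)$-DP online learner has expected regret
\[
(\alpha+39\sqrt\gamma)\,T+O_{m,\gamma}\bigl(\log(1/\delta)/\eps\bigr)
\]
against every oblivious adversary. Consequently, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\alpha>0$ there are an $m$ and a $(1,\alpha/m)$-DP algorithm with expected excess risk at most $\alpha$ from $m$ i.i.d.\ examples.
\item[(ii)] There are $(1,o(1/T))$-DP learners with regret $o(T)$ against oblivious adversaries.
\item[(iii)] For all fixed $\eps,c>0$ there are adaptively $(\eps,T^{-c})$-DP learners with regret $o(T)$ against adaptive adversaries.
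\end{enumerate}
\end{theorem}

\paragraph{Comparison with previous results.}
As a function of $L^\star$, $T$ and $\eps$, the bound in Theorem~\ref{thm:main} improves on those of~\citep{LY26} and~\citep{AFKKST26} up to logarithmic factors, and it does not depend on the number of experts. Unlike those results, it needs $\delta>0$ and is not computationally efficient. For total binary classes of Littlestone dimension $d$, the realizable learner of Lyu~\citep{Lyu25} satisfies (b) with $K=\mathrm{poly}(d)$. We then get regret $\mathrm{poly}(d)\cdot\tilde O(\sqrt{L^\star}+1/\eps)$, compared with $\tilde O_d(\sqrt T+T^{1/3}/\eps^{2/3})$ in~\citep{LWY25}. For partial classes, infinite label sets and general losses, we know of no earlier characterization of private online learnability.

One might hope to replace the tower in Theorem~\ref{thm:main} by a polynomial in $m$ and the Littlestone dimension, as in the binary case. This is impossible.

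\begin{theorem}\label{thm:lower}
For every sufficiently large $T$ there is a finite partial binary class with the following properties. A non-private online learner makes at most one mistake on any realizable sequence. Condition (a) holds with $m=(\log^*T)^{O(1)}$. Yet every $(1,1/(100T))$-DP online learner makes at least $2T/5$ expected mistakes on some realizable sequence of length $T$.
\end{theorem}

\subsection{Related work}

Private prediction from finitely many experts goes back to Dwork et al.~\citep{DNPR10} and was developed in~\citep{AS17,AFKT23a,AFKT23b,AKLT24,LY26,AFKKST26}. Asi et al.~\citep{AFKT23a} compared stochastic, oblivious and adaptive adversaries. For adaptive ones, Li and Ye~\citep{LY26} proved an $\tilde\Omega(\min(T,\sqrt T/\eps))$ lower bound with $L^\star=0$. Section~\ref{sec:pool} owes its strategy to~\citep{AFKKST26}: subscribe to few experts, and use geometrically growing gains over a baseline to avoid further subscriptions. We need a different construction, because our candidate experts are built from the private data.

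Golowich and Livni~\citep{GL21} gave the first private online learner for binary Littlestone classes; see also~\citep{LWY25,Lyu25}. The implication from private learning to \emph{non-private} online learning was proved for binary classes by Alon et al.~\citep{ABLMM22}, for finitely many labels and regression by Jung et al.~\citep{JKT20}, and for general classification by Fioravanti et al.~\citep{FHMST24}. Gonen et al.~\citep{GHM19} gave an efficient version for pure DP. Our use of Ramsey's theorem to make a private learner homogeneous follows~\citep{ABLMM22}, and the use of the Hilbert matrix against thresholds follows Forster et al.~\citep{FSSS03}. Section~\ref{sec:can} adapts the connection between privacy and replicability~\citep{GKM21,BGH23,KKMV23} to examples that are not identically distributed. Forming experts from the possible mistakes of a realizable learner is an idea of Ben-David et al.~\citep{BPS09}.

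\section{Preliminaries}\label{sec:prelim}

A prediction problem consists of a countable example space $Z$, a standard Borel action space $\cW$, a measurable loss $\ell:\cW\times Z\to[0,1]$, and a nonempty set of experts $\cH\subseteq\cW$. We fix a default action $g_0$. In round $t$ the learner outputs $w_t$ and then receives $z_t$. Its regret is $\sum_t\ell(w_t,z_t)-L^\star$, where $L^\star=\inf_{h\in\cH}\sum_t\ell(h,z_t)$. An oblivious adversary fixes the sequence in advance, and an adaptive one chooses $z_t$ after seeing $w_1,\dots,w_{t-1}$. We extend $\ell$ to distributions by taking expectations, and write $\ell_{(s,t]}(g)=\sum_{s<u\le t}\ell(g,z_u)$. The excess risk of $w$ on $D$ is $\ell(w,D)-\inf_{h\in\cH}\ell(h,D)$.

In a \emph{classification problem}, $Z=X\times Y$, $\cW=(Y\cup\{\star\})^X$ and $\ell(h,(x,y))=\mathbf 1[h(x)\ne y]$. A sequence or distribution is realizable if some expert has zero loss on it.

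\begin{definition}[Differential privacy~\citep{DMNS06,DR14}]
An algorithm $A$ is $(\eps,\delta)$-DP if $\Pr[A(S)\in O]\le e^\eps\Pr[A(S')\in O]+\delta$ for all events $O$ and all neighboring sequences $S,S'$, meaning sequences that differ in one position. The output of an online learner is $(w_1,\dots,w_T)$.
\end{definition}

For \emph{adaptive} DP~\citep{AFKT23a}, an adaptive adversary submits two examples in one round of its choice, and a hidden bit selects the one given to the learner. The adversary's views under the two bits must satisfy the same inequality.

\begin{theorem}[$\AT$~{\citep[Section 3.6]{DR14}}]\label{thm:at}
There is an $\eps$-DP mechanism that is given a threshold $\tau$, reads up to $k$ queries $q_t$ of sensitivity $\sigma$ in order, and may halt at any of them. Let $\Delta=8\sigma\ln(2k/\beta)/\eps$. With probability at least $1-\beta$ its run is \emph{accurate}: it halts at $t$ only if $q_t\ge\tau-\Delta$, and it continues past $t$ only if $q_t\le\tau+\Delta$.
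\end{theorem}

\begin{lemma}[Correlated sampling~\citep{AS19}]\label{lem:corr}
Any countable family of distributions $Q_i$ on $\cW$ has a coupling $(X_i)$ with $\Pr[X_i\ne X_j]\le2\TV(Q_i,Q_j)$ for all $i,j$.
\end{lemma}

We also use Hilbert's inequality, $\sum_{a\ne b}x_ay_b/(b-a)\le\pi\|x\|_2\|y\|_2$ for real vectors $x,y$, and two standard reductions. The first is online-to-batch conversion. Running an online learner on $T$ i.i.d.\ examples and returning a uniformly random $w_t$ preserves privacy, and turns regret $R$ into excess risk $R/T$. The second is the following (see~\citep{CBL06,GHM19,GL21}).

\begin{lemma}\label{lem:adaptive}
Let $\eps\le1$ and $\delta\le1/2$. Suppose an $(\eps/\sqrt{8T\ln(2/\delta)},\delta/(2T))$-DP learner has expected regret at most $R$ on every fixed sequence. Then an adaptively $(\eps,\delta)$-DP learner has expected regret at most $R$ against adaptive adversaries.
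\end{lemma}
\begin{proof}
In round $t$, run a fresh copy on $z_1,\dots,z_{t-1}$ and play its next action. Advanced composition~\citep{DR14} gives privacy. Given the history, $w_t$ is independent of $z_t$ and has a law $\mu_t$ determined by $z_1,\dots,z_{t-1}$. The expected regret is thus $\E[\sum_t\ell(\mu_t,z_t)-L^\star]$, and the quantity in brackets is at most $R$ for every sequence.
\end{proof}

\section{Algorithm and analysis}\label{sec:alg}

This section proves Theorem~\ref{thm:main}. There are three obstacles. A batch learner promises nothing about the future of an arbitrary sequence. Its parameter $\delta$ is a constant, which is useless over a long horizon. Finally, it tolerates no noise, and we do not know which examples the best expert gets right.

We first show that privacy itself forces the batch learner to predict a later example from earlier ones, if the positions are drawn from a suitable distribution. We then fix its randomness so that many different samples produce the same hypothesis. Votes of such hypotheses nearly match the best expert with a bounded number of switches, and each of these votes can still be produced after many examples are deleted. The last step is a private algorithm that competes with all hypotheses having this robustness.

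\subsection{From batch learning to forecasting}

\begin{definition}
A \emph{$(K,m,\gamma)$-forecaster} is a distribution $\nu$ over pairs $(I,k)$ with $k\in[K]$, $I\subseteq[k-1]$ and $|I|\le m$, together with $(1,\gamma/m)$-DP algorithms $A_I:Z^I\to\cW$. Its error on $z\in Z^K$ is $\E\,\ell(A_I(z_I),z_k)$, where $(I,k)\sim\nu$.
\end{definition}

\begin{lemma}\label{lem:ramsey}
For every $m$ and $0<\gamma<1$ there is a $K$ with the following property. Given a $(1,\gamma/m)$-DP algorithm $A:Z^m\to\cW$ and $\alpha\ge0$, there is a $(K,m,\gamma)$-forecaster such that
\[
\E\bigl[\ell(A_I(z_I),z_k)-\ell(h,z_k)\bigr]\le\alpha+6\gamma
\]
for every $h\in\cH$ and $z\in Z^K$ satisfying $\E_{S\sim D^m}\ell(A(S),D)\le\ell(h,D)+\alpha$ for all $D$ supported on $\{z_1,\dots,z_K\}$. For fixed $\gamma$, $K$ is at most a tower of height $O(m)$.
\end{lemma}
\begin{proof}
By permuting its input at random, we may assume that $A$ is symmetric. Call a randomized map $F:[K]^m\to[-1,1]^K$ \emph{admissible} if it is symmetric, is $(1,\gamma/m)$-DP, and satisfies $\E F(t_1,\dots,t_m)_{t_0}\le\alpha$ whenever $t_0,\dots,t_m$ are i.i.d. Each pair $(h,z)$ in the statement gives an admissible map: compute $w=A(z_{t_1},\dots,z_{t_m})$ and return $(\ell(w,z_k)-\ell(h,z_k))_{k\in[K]}$.

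We claim that every admissible $F$ has an $m$-set $I$ and a $k>\max I$ with $\E F(I)_k\le\alpha+6\gamma$. Admissible maps are closed under mixtures, so the arrays $(\E F(I)_k)_{I,k}$ form a bounded convex set. Given the claim, the minimax theorem yields a single $\nu$ on these pairs with $\E_\nu\E F(I)_k\le\alpha+6\gamma$ for all admissible $F$. The lemma follows with $A_I=A$.

To prove the claim, put $\gamma'=\gamma/m$ and $n_0=\lceil e^{1+9/\gamma'}\rceil$. Partition $[-1,1]$ into $\lceil2/\gamma'\rceil$ intervals of length at most $\gamma'$. Color each set $s=\{s_0<\dots<s_m\}\subseteq[K]$ by the list of intervals containing $\E F(s\setminus\{s_j\})_{s_j}$ for $j=0,\dots,m$. By Ramsey's theorem with the bounds of~\citep{ER52}, for $K$ of the stated size there is a monochromatic set $U$ of size $n_0+m-1$. Hence there are numbers $p_0,\dots,p_m$ with
\[
\bigl|\E F(s\setminus\{s_j\})_{s_j}-p_j\bigr|\le\gamma'/2\qquad\text{for all such }s\subseteq U\text{ and all }j.
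\]

Fix $j\in[m]$. Let $R$ consist of the $j-1$ smallest and the $m-j$ largest elements of $U$, and let $v_1<\dots<v_{n_0}$ be the others. Let $Q_a$ be the law of $F(R\cup\{v_a\})$. By privacy, the measure $\min(Q_a,eQ_1)$ has mass at least $1-\gamma'$. Let $\phi_a\in[0,e]$ be its density with respect to $Q_1$, and let $\psi_b\in[-1,1]$ be the coordinate function $v_b$. Then $\int\phi_a\psi_b\,dQ_1$ is within $3\gamma'/2$ of $p_j$ if $b>a$, and within $3\gamma'/2$ of $p_{j-1}$ if $b<a$. Applying Hilbert's inequality pointwise,
\[
(p_j-p_{j-1}-3\gamma')\sum_{a<b}\frac1{b-a}\le\int\sum_{a\ne b}\frac{\phi_a\psi_b}{b-a}\,dQ_1\le\pi e\,n_0 .
\]
The sum on the left is at least $n_0(\ln n_0-1)\ge9n_0/\gamma'$. Thus $p_j-p_{j-1}\le4\gamma'$, and so $p_m\le\min_jp_j+4\gamma$.

Now draw $t_0,\dots,t_m$ independently and uniformly from $U$. They are distinct except with probability $m^2/n_0\le\gamma/4$. Conditioned on their being distinct, the mean of $F(t_1,\dots,t_m)_{t_0}$ is therefore at most $\alpha+\gamma/2$. It is also at least $\min_jp_j-\gamma/2$. Hence $p_m\le\alpha+5\gamma$, and any $I\subseteq U$ and $k\in U$ with $|I|=m$ and $k>\max I$ satisfy the claim.
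\end{proof}

By linearity, the guarantee of a forecaster persists when the $z_j$ are drawn independently from distributions $D_1,\dots,D_K$, provided it holds for each outcome of the draw.

\subsection{Canonical actions}\label{sec:can}

Fix a $(K,m,\gamma)$-forecaster and put $n=\lceil em/\gamma\rceil$. A \emph{table} for $I$ is an element of $Z^{I\times[n]}$. For distributions $D=(D_j)_{j\in I}$, we write $\bz\sim D$ when the entries are independent and those in row $j$ have law $D_j$. For a function $G$ from tables to actions, define
\[
\peak(G,D)=\max_{g}\Pr_{\bz\sim D}[G(\bz)=g].
\]
The \emph{canonical action} $\can(G,D)$ is the maximizer if $\peak(G,D)\ge7/8$, and is $g_0$ otherwise.

\begin{lemma}\label{lem:can}
For each $I$ there is a random function $G$ with the following properties for every $D$, where $\bz\sim D$ is independent of $G$. First, $G(\bz)$ is distributed as $A_I(z_I)$ with independent $z_j\sim D_j$. Second, with probability at least $1-32\sqrt\gamma$, we have $\peak(G,D)\ge7/8$ and $\can(G,D)=G(\bz)$.
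\end{lemma}
\begin{proof}
Let $Q_\bz$ be the law of $A_I$ run on one uniformly chosen entry from each row of $\bz$. Let $(G(\bz))_\bz$ be the coupling of these laws from Lemma~\ref{lem:corr}. The first property is immediate.

There are countably many inputs, so all laws below have densities with respect to one measure. Consider two tables that differ in one entry, with output densities $q,q'$. Let $\varrho,\varrho'$ be the densities conditioned on choosing that entry. Then $q-q'=(\varrho-\varrho')/n$. Choosing another entry of the same row changes one input of $A_I$, so $\int(\varrho-eq)_+\le\gamma/m$, and likewise for $\varrho',q'$. Hence $|q-q'|\le(e(q+q')+b)/n$ for some $b\ge0$ with $\int b\le2\gamma/m$. It follows that
\[
\int(\sqrt q-\sqrt{q'})^2\le\int\frac{(q-q')^2}{q+q'}\le\int\frac{e|q-q'|+b}{n}\le\frac{2e}{n^2}+\frac{2\gamma}{mn}\le\frac{4\gamma}{mn}.
\]
Let $\bz,\bz'\sim D$ be independent. Apply the Efron--Stein inequality to $\sqrt{q_\bz(w)}$ for each $w$, and integrate over $w$. There are at most $mn$ entries, so $\E\int(\sqrt{q_\bz}-\sqrt{q_{\bz'}})^2\le4\gamma$. By Cauchy--Schwarz, $\E\,\TV(Q_\bz,Q_{\bz'})\le2\sqrt\gamma$. A collision probability is at most the largest point mass, and therefore
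\[
\E[1-\peak(G,D)]\le\Pr[G(\bz)\ne G(\bz')]\le4\sqrt\gamma .
\]
Given $G$, the second property fails with probability at most $8(1-\peak(G,D))$.
\end{proof}

\subsection{A cover with large support}\label{sec:cover}

Consider a classification problem satisfying (a) or (b). Either condition gives a $(K,m,\gamma_0)$-forecaster with $m\le K$ and error at most $0.26$ on realizable sequences. For (a), use Lemma~\ref{lem:ramsey}. For (b), let $m=K$, let $k$ be uniform, let $I=[k-1]$, and let $A_I$ return the $k$th action of the online learner. With probability $0.01$, we instead take $I=\emptyset$ and a uniform $k$ (with $A_\emptyset=g_0$ if it is not yet defined). Now every $k$ has positive probability, and the error is at most $0.3$.

Let $r=\lceil50\ln(KT^2)\rceil$. Independently for each $k\in[K]$ and $i\in[r]$, draw $I_{k,i}\sim\nu(\cdot\mid k)$ and then a function $G_{k,i}$ for $I_{k,i}$ from Lemma~\ref{lem:can}. We call these the \emph{seeds}. They do not depend on the data.

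For a set $R$ of rounds, let $\cV(R)$ contain all hypotheses formed as follows. Choose $k$. For each $i\in[r]$, take either $g_0$ or $G_{k,i}(\bz)$ for some table with entries in $\{z_t:t\in R\}$. Return the pointwise plurality vote of these $r$ hypotheses, with a fixed tie-breaking rule. The \emph{support} of a hypothesis $g$ at time $s$ is
\[
c_s(g)=\min\bigl\{|R|:R\subseteq[s],\ g\notin\cV([s]\setminus R)\bigr\},
\]
with $\min\emptyset=\infty$. For fixed seeds, it is determined by $z_1,\dots,z_s$ and has two properties.
\begin{enumerate}
\item[(S1)] For each $s$, at most $N=K(T^{mn}+1)^r$ actions have $c_s(g)\ge1$.
\item[(S2)] The supports $c,c'$ on neighboring sequences satisfy $c'_s(g)\le c_s(g)+1$.
\end{enumerate}
The first is a count of $\cV([s])$. For the second, add the differing round to $R$ if it lies in $[s]$.

\begin{lemma}\label{lem:cover}
Fix a sequence and an integer $C\ge1$. With probability at least $1-1/T$ over the seeds, there are $K'\le K$, times $0=s_0\le\dots\le s_{K'}=T$ and hypotheses $v_1,\dots,v_{K'}$ with
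\[
c_{s_{k-1}}(v_k)\ge C\ \text{ for all }k,\qquad\sum_{k}\ell_{(s_{k-1},s_k]}(v_k)\le L^\star+2nKC .
\]
\end{lemma}
\begin{proof}
Fix a best expert $h$ and put $B=2nC$. In stage $k$, suppose that $D_1,\dots,D_{k-1}$ and $s_{k-1}$ are defined. Let $v_k$ be the plurality vote of $\can(G_{k,i},(D_j)_{j\in I_{k,i}})$ over $i\in[r]$. Consider the rounds after $s_{k-1}$ in which $h$ is right and $v_k$ is wrong. If there are fewer than $B$, set $s_k=T$ and stop. Otherwise the first $B$ of them form block $k$, the last of these is $s_k$, and $D_k$ is the empirical distribution of the block.

We first bound the support. Draw a table for $I_{k,i}$ by sampling rounds from the corresponding blocks, which are disjoint subsets of $[s_{k-1}]$. It meets a given set $R$ of fewer than $C$ rounds with probability at most $n|R|/B<1/2$. A canonical action other than $g_0$ is produced with probability at least $7/8$, so it is produced by some table avoiding $R$. This holds for each $i$, and hence $v_k\in\cV([s_{k-1}]\setminus R)$.

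The loss bound holds if the process stops within $K$ stages. Given the seeds of earlier stages, the $r$ voters of stage $k$ are i.i.d. Their law $\mu_k$ is determined by $D_1,\dots,D_{k-1}$. By Hoeffding's inequality, except with probability $KTe^{-r/50}\le1/T$, each $v_k$ is right on every $z_t$ with $\ell(\mu_k,z_t)\le0.4$. Suppose that this event holds and that all $K$ blocks are filled. Then $\ell(\mu_k,D_k)>0.4$ for every $k$. But $h$ has zero loss on all of $D_1,\dots,D_K$. For every such choice of distributions, the forecaster's guarantee and Lemma~\ref{lem:can} give
\[
\E_{k\sim\nu}\,\ell(\mu_k,D_k)\le0.3+32\sqrt{\gamma_0}<0.4,
\]
which is a contradiction.
\end{proof}

\subsection{Competing with well-supported actions}\label{sec:pool}

From now on the seeds are fixed, and we use only (S1) and (S2). We may assume $\eps\ge1/T$, since the bound in (c) is otherwise trivial. We cannot pass the set $\cV([T])$ to a private experts algorithm, as the set itself reveals the data. Instead we privately select a small pool from it, and run the following algorithm on the pool. The proof is in Appendix~\ref{app:track}.

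\begin{lemma}\label{lem:track}
For $P$ experts with oblivious losses in $[0,1]$ and $0<\eta\le1$, there are an $(\eps/2,0)$-DP algorithm $\Track$ and a number $\lambda=O(\log(PT)/\eta+P\log^3(PT)/\eps)$ with the following guarantee. If some sequence of experts has total loss $L$ and makes $k$ switches, then $\Track$ has expected loss at most $(1+\eta)(L+(k+1)\lambda)+1$.
\end{lemma}

Fix $\eta\in(0,1]$ and set
\begin{gather*}
H=\lfloor\log_2T\rfloor+1,\quad M=N(T+1),\quad J=\lfloor\log_2M\rfloor+1,\quad \xi=\frac{\delta}{2KJT},\quad\kappa=\Bigl\lceil12H\ln\frac{4T}\xi\Bigr\rceil,\\
\eps'=\frac{\eps}{64\kappa KJ},\quad\beta=\frac{\xi}{2\kappa M},\quad\Delta=\frac{16}{\eps'}\ln\frac{2(T+1)}\beta,\quad P=8\kappa KJ+1 .
\end{gather*}
Take $\lambda$ from Lemma~\ref{lem:track}, and let
\[
u_j=2^{-j}M,\qquad\rho_j=2+j\bigl(2\Delta+3+(2H+1)\lambda\bigr),\qquad C=\lceil\rho_J\rceil .
\]
Note that $u_J<1\le u_{J-1}$.

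A \emph{pool} $\cP$ is a finite list of pairs $(g,a)$ that includes $(g_0,0)$. The pair $(g,a)$ makes $g$ available in all rounds after $a$. The \emph{value} $V_t(\cP)$ is the least cost of a sequence of available actions for rounds $1,\dots,t$, where the cost is the loss plus $\lambda$ per switch. For a fixed pool it has sensitivity $1$. It satisfies $V_0=0$ and $0\le V_t\le V_{t-1}+1$, and it does not increase when the pool grows. For $s\le t$ we also have
\begin{align}
V_t(\cP)&\le V_s(\cP)+\lambda+\ell_{(s,t]}(g)&&\text{if }(g,a)\in\cP\text{ and }a\le s,\label{eq:v1}\\
V_t(\cP')&\le V_s(\cP')+\lambda+V_t(\cP)-V_s(\cP)&&\text{if }\cP\subseteq\cP'.\label{eq:v2}
\end{align}
Both follow by switching once at time $s$. For~\eqref{eq:v2}, note that the part after $s$ of an optimal sequence for $V_t(\cP)$ costs at most $V_t(\cP)-V_s(\cP)$.

The pool is built by $K$ groups of $J$ layers, ordered lexicographically. All layers run for the whole horizon, and each one sees only the subscriptions of earlier layers. Within a group, let $V^j$ be the value of the pool formed by all earlier groups and by layers $1,\dots,j$ of this group. Call $(g,s)$ \emph{active} if $c_s(g)\ge1$; at most $M$ pairs are active. For $s\le t\le T$, define the lead of $(g,s)$ and its query by
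\[
x^j_t(g,s)=V^j_t-V^0_s-\ell_{(s,t]}(g),\qquad q^j_t(g,s)=\min\{x^j_t(g,s),\,c_s(g)\}.
\]
For fixed pools, the queries have sensitivity $2$ by (S2). Consider $\AT$ with parameter $\eps'$ and threshold $\rho_{j-1}+\Delta$, run on $q^{j-1}_s(g,s),\dots,q^{j-1}_T(g,s)$. Let $f_j(g,s,a)$ be the probability that it halts at time $a$. This number depends only on the queries up to time $a$. We set $f_j=0$ for inactive pairs.

\begin{algorithm}[!ht]
\DontPrintSemicolon
Start $\Track$ on $P$ slots, each holding $g_0$\;
\For{$t=0,1,\dots,T$}{
  \lIf{$t\ge1$}{play the action in the slot chosen by $\Track$, receive $z_t$, and report the losses of all slots to $\Track$}
  \For{each group, each of its layers $j$, and each active $(g,s)$ with $s\le t$}{
    Generate $\mathrm{Poisson}\bigl(2\kappa f_j(g,s,t)/u_{j-1}\bigr)$ copies of the point $(g,s,t)$\;
    For each copy, this layer subscribes to $(g,t)$\;
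  }
  Put the actions of the new subscriptions, in a fixed order, into unused slots among $2,\dots,P$, while such slots remain\;
}
\caption{Private prediction with well-supported actions}\label{alg:main}
\end{algorithm}

The subscriptions do not depend on $\Track$, and no layer depends on a later one. In the analysis we can therefore generate the layers one at a time, each over the whole horizon. Within a group, let
\[
\cB_j=\{(g,s):\ q^j_t(g,s)\ge\rho_j\text{ for some }t\}.
\]
Its members are active, so $|\cB_0|\le u_0$. For a pair outside $\cB_{j-1}$, an accurate run of $\AT$ in layer $j$ never halts, and so $\sum_af_j(g,s,a)\le\beta$. This applies to every pair of support $1$. Hence, whatever the earlier layers did,
\begin{equation}\label{eq:tiny}
\text{the points with }c_s(g)=1\text{ have total intensity at most }2\kappa M\beta=\xi\text{ in each layer.}
\end{equation}
Call layer $j$ \emph{good} if $|\cB_j|\le u_j$, it generates at most $8\kappa$ points, and all of them have $c_s(g)\ge2$. Both privacy and regret rest on the next lemma.

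\begin{lemma}\label{lem:halve}
Fix all earlier layers and suppose $|\cB_{j-1}|\le u_{j-1}$. Then layer $j$ has total intensity at most $4\kappa$, and it is good with probability at least $1-2\xi$. Consequently, all layers are good with probability at least $1-\delta/T$.
\end{lemma}
\begin{proof}
Write $u=u_{j-1}$ and $V=V^{j-1}$, and view $f=f_j$ as a measure on points. Its mass is at most $u+M\beta\le2u$, so the intensity is at most $4\kappa$. The probability of more than $8\kappa$ points is at most $e^{4\kappa(e-1)-8\kappa}\le e^{-\kappa}\le\xi/(4T)$. By~\eqref{eq:tiny}, a point of support $1$ appears with probability at most $\xi$.

Split the layer into two independent Poisson samples of intensity $\kappa f/u$. Let $V'$ be the value after adding the first, and let $V''=V^j$ be the value after adding both. Put $\omega=u/(12H)$. Each sample misses a fixed set of mass at least $\omega$ with probability at most $e^{-\kappa/(12H)}\le\xi/(4T)$. For a point $(g,s,a)$ and $t\ge a$, define
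\[
y_t=V'_t-V_a-\lambda-\ell_{(a,t]}(g).
\]
Then $y_a\le0$ and $y_t\le T$.

\emph{Step 1: at each time, few points are ahead.}
Fix $t$, and sort the points with $a\le t$ by increasing $V_a+\ell_{(a,t]}(g)$. If their mass is at least $\omega$, take the shortest initial segment of mass at least $\omega$, and assume that the first sample hits it. By~\eqref{eq:v1} and $V'\le V$, every point with $y_t>0$ strictly precedes the sampled point. In either case,
\begin{equation}\label{eq:ahead}
f\{a\le t,\ y_t>0\}<\omega\qquad\text{for every }t .
\end{equation}

\emph{Step 2: few points are ever far ahead of $V''$.}
Fix the first sample and put $t_0=0$. For $i\ge1$, let $E_i(t)$ be the set of points with $y_{t'}\ge2^i$ for some $t'\in(t_{i-1},t]$. Let $t_i$ be the first $t$ with $f(E_i(t))\ge2\omega$. If there is none, put $t_i=T$ and $i^*=i$, and stop. Since $y_t\le T$, we have $i^*\le H$. By~\eqref{eq:ahead}, each $E_i(t_i)$ has mass at most $3\omega$. Their union $E$ therefore has mass at most $u/4$.

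For $i<i^*$, remove from $E_i(t_i)$ the points with $a\le t_{i-1}$ and $y_{t_{i-1}}>0$. What remains has mass at least $\omega$, and we assume that the second sample hits it. For the sampled point put $b_i=\max(a,t_{i-1})$. Then $y_{b_i}\le0$, and $y_{b'_i}\ge2^i$ for some $b'_i\in(b_i,t_i]$. Let $d_t=V'_t-V''_t\ge0$. Applying~\eqref{eq:v1} to $V''$ gives $d_{b'_i}\ge d_{b_i}+2^i-\lambda$. Inequality~\eqref{eq:v2} gives $d_t\ge d_{t'}-\lambda$ whenever $t'\le t$. Chaining these bounds, for $i\le i^*$ and $t\ge t_{i-1}$ we get
\[
d_t\ge\sum_{l=1}^{i-1}(2^l-2\lambda)-\lambda\ge2^i-2-2H\lambda .
\]
A point outside $E$ has $y_t<2^i$ for $t\in(t_{i-1},t_i]$. Hence it satisfies
\begin{equation}\label{eq:dom}
V''_t-V_a-\ell_{(a,t]}(g)=y_t+\lambda-d_t<2+(2H+1)\lambda\qquad\text{for all }t\ge a,
\end{equation}
the case $t=0$ being trivial.

\emph{Step 3: the set $\cB_j$ is small.}
Let $(g,s)\in\cB_j$, so that $c_s(g)\ge\rho_j$ and $x^j_t\ge\rho_j$ for some $t$. Since $x^{j-1}\ge x^j$, we have $q^{j-1}_t>\rho_{j-1}+2\Delta$. An accurate run of $\AT$ thus halts at some $a\le t$. We claim that $x^{j-1}_a\le\rho_{j-1}+2\Delta+1$. If $a=s$, this lead is nonpositive. Otherwise $q^{j-1}_{a-1}\le\rho_{j-1}+2\Delta<c_s(g)$, so that query equals the lead, and the lead grows by at most $1$ per round.

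If $(g,s,a)$ were outside $E$, then~\eqref{eq:dom} would give
\[
x^j_t=x^{j-1}_a+V''_t-V_a-\ell_{(a,t]}(g)<\rho_j,
\]
a contradiction. So every accurate run halts at a point of $E$. Each member of $\cB_j$ thus contributes mass at least $1-\beta\ge1/2$ to $E$, and $|\cB_j|\le u/2$.

Steps 1 and 2 assumed at most $T+1+H$ hits. The total failure probability is at most $\xi+(T+2+H)\xi/(4T)\le2\xi$. A union bound over the $KJ$ layers gives the last claim.
\end{proof}

\subsection{Privacy analysis}

\begin{lemma}\label{lem:privacy}
For every choice of seeds, Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
Let $S,S'$ be neighbors. Consider the transcript that records the number of copies of each point in each layer. Fix a transcript in which all layers are good for $S$. Given its earlier layers, let $\Lambda,\Lambda'$ be the intensities of one layer under $S,S'$, with total masses $|\Lambda|,|\Lambda'|$. The likelihood ratio of this layer is
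\[
e^{|\Lambda'|-|\Lambda|}\prod\frac{\Lambda(g,s,a)}{\Lambda'(g,s,a)},
\]
where the product runs over its at most $8\kappa$ points, with multiplicity.

For a pair that is active on both inputs, Theorem~\ref{thm:at} shows that the two intensities agree up to a factor $e^{\eps'}$. Every generated point has support at least $2$ on $S$, so by (S2) it is active on both inputs. A pair that is active only on $S'$ has support $1$ there. By~\eqref{eq:tiny} for $S'$ and Lemma~\ref{lem:halve} for $S$,
\[
|\Lambda'|-|\Lambda|\le(e^{\eps'}-1)\,4\kappa+\xi\le8\kappa\eps'+\xi .
\]
The log-likelihood ratio of the whole transcript is thus at most $KJ(16\kappa\eps'+\xi)\le\eps/4+1/(4T)\le\eps/2$. The other transcripts have probability at most $\delta$ under $S$. Hence the transcript is $(\eps/2,\delta)$-DP.

Given the transcript, the contents of the slots are fixed, and the inputs of $\Track$ differ in one round. Composition and post-processing finish the proof.
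\end{proof}

\subsection{Regret analysis}

\begin{lemma}\label{lem:regret}
With random seeds, Algorithm~\ref{alg:main} has expected regret at most $\eta L^\star+\Gamma(1/\eta+1/\eps)$, where $\Gamma=(K\log(T/\delta))^{O(1)}$.
\end{lemma}
\begin{proof}
Suppose that the conclusion of Lemma~\ref{lem:cover} holds for our $C$ and that all layers are good. The complement has probability at most $2/T$, and so it adds at most $2$ to the expected loss. In each group $|\cB_J|\le u_J<1$, so $\cB_J$ is empty. This means that
\[
V^J_t\le V^0_s+\ell_{(s,t]}(g)+C\qquad\text{whenever }s\le t\text{ and }c_s(g)\ge C .
\]
Apply this in group $k$ with $g=v_k$, $s=s_{k-1}$ and $t=s_k$. The value $V^J$ of one group is the value $V^0$ of the next. The final pool therefore has value at most $L^\star+(2n+1)KC$ at time $T$.

All subscriptions fit into the slots. Given the transcript, the slot losses are a fixed sequence, independent of the coins of $\Track$. By Lemma~\ref{lem:track}, the expected loss is at most
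\[
(1+\eta)\bigl(L^\star+(2n+1)KC+\lambda\bigr)+3 .
\]
Finally, $n=O(K)$ and $\log N=O(K^2\log^2(KT))$. Hence $J$, $\kappa$, $P$ and $\eps\Delta$ are polynomial in $K\log(T/\delta)$, and $\lambda$ and $C$ are at most such a polynomial times $1/\eta+1/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under (a) or (b), Lemmas~\ref{lem:privacy} and~\ref{lem:regret} with $\eta=(1+L^\star)^{-1/2}$ give the bound in (c). Appendix~\ref{app:doubling} removes the need to know $L^\star$. Condition (c), with $\eps=1$, $\delta=\gamma_0/T$ and $T$ large, gives (b). Online-to-batch conversion turns (b) into (a). The adaptive bound follows from (c) and Lemma~\ref{lem:adaptive}.
\end{proof}

\section{Extension to arbitrary bounded losses}

Voting is not available for general losses. We instead slide the forecaster along the sequence, and release its canonical actions by propose-test-release~\citep{DL09}.

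\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take the forecaster of Lemma~\ref{lem:ramsey}, whose guarantee now holds for all $h$ and $z$. Set
\[
\eps'=\eps/K,\qquad\delta'=\min(\gamma,\delta)/K,\qquad\sigma=\frac1{8\ln(1/\delta')},\qquad B=\Bigl\lceil\frac{n}{\sigma\eps'}\Bigr\rceil .
\]
Split time into blocks of length $B$, and let $D_b$ be the empirical distribution of block $b$. Play $g_0$ in the first $K-1$ blocks. Before each block $b\ge K$, draw a fresh $(I,k)\sim\nu$ and a fresh $G$ from Lemma~\ref{lem:can}, and put $D=(D_{b-k+j})_{j\in I}$. If $\peak(G,D)+\mathrm{Lap}(\sigma)\ge3/4$, play the most likely value of $G(\bz)$ under $\bz\sim D$ throughout the block, with fixed tie-breaking. Otherwise play $g_0$.

\emph{Privacy.} Fix $I,k,G$. Changing one example changes the law of the table by at most $n/B\le\sigma\eps'\le1/8$ in total variation. If the most likely action is the same on both inputs, the step is $\eps'$-DP by the Laplace mechanism. If it is not, both peaks are at most $1/2+n/B\le5/8$, and the test passes with probability at most $\delta'$ on either input. Each step is thus $(\eps',\delta')$-DP, and one example affects fewer than $K$ steps.

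\emph{Regret.} Fix $h\in\cH$ and let $b^*=\lfloor T/B\rfloor$. We may assume $b^*\ge K$, since otherwise $T<KB$. Let $\Phi(s,I,k)\in[-1,1]$ be the expected value of $\ell(A_I(z_I),D_{s+k})-\ell(h,D_{s+k})$ for independent $z_j\sim D_{s+j}$. When the peak is at least $7/8$, the test fails with probability at most $\gamma$. By Lemma~\ref{lem:can}, the expected regret to $h$ in a block $b\in[K,b^*]$ is at most
\[
B\bigl(\E_\nu\Phi(b-k,I,k)+33\sqrt\gamma\bigr).
\]
Sum over $b$. For fixed $(I,k)$, the shift $s=b-k$ ranges over $[K-k,b^*-k]$. Replacing this range by $[0,b^*-K]$ changes the sum of $\Phi$ by at most $2K$. For each $s$ in the new range, Lemma~\ref{lem:ramsey} gives $\E_\nu\Phi(s,I,k)\le\alpha+6\gamma$. At most $KB$ rounds lie outside these blocks. The regret is therefore at most $(\alpha+39\sqrt\gamma)T+3KB$, as claimed.

\emph{The equivalence.} Under (i), this bound and Lemma~\ref{lem:adaptive} give adaptive regret $(\alpha+39\sqrt\alpha)T+\tilde O_\alpha(\sqrt T/\eps)$ with $\delta=T^{-c}$. Letting $\alpha$ tend to zero slowly gives (iii). Clearly (iii) implies (ii), and online-to-batch conversion turns (ii) into (i).
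\end{proof}

\section{Lower bound on the cost of the reduction}

To prove Theorem~\ref{thm:lower}, we give each example two coordinates, either of which determines its label. The first follows a threshold, which is easy for a private batch learner and hard online. The second is easy online and hard privately. Classes of the second kind were constructed from random graphs in~\citep{Sep26}. We use cubes in a torus and a fingerprinting argument~\citep{BUV14} in score form~\citep{CWZ23}. The comparison of coordinate shifts with small noise in all coordinates is borrowed from metric cotype~\citep{MN08}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=10^4T^2$ and $X=[2^T]\times\mathbb Z_6^d$. For $0\le\tau<2^T$ and $a\in\mathbb Z_6^d$, define
\[
h_{\tau,a}(v,x)=\begin{cases}
1&\text{if }v\le\tau\text{ and }x\in a+\{0,1\}^d,\\
0&\text{if }v>\tau\text{ and }x_i\in a_i+\{3,4\}\text{ for some }i,\\
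\star&\text{otherwise.}
\end{cases}
\]
A non-private learner predicts $0$ until it sees a positive example $(v^*,x^*)$. Afterwards it predicts $1$ exactly when $x\in x^*+\{-1,0,1\}^d$. It makes at most one mistake. A private batch learner ignores $x$ and learns a threshold. For constant accuracy and confidence, thresholds on $[2^T]$ have a $(1,\delta)$-DP learner with $\mathrm{poly}(\log^*T,\log(1/\delta))$ examples~\citep{KLMNS20}. This gives (a).

For the lower bound, draw uniform labels $y_1,\dots,y_T\in\{0,1\}$. Put $\tau=\sum_ty_t2^{T-t}$ and $v_t=2^{T-t}+\sum_{s<t}y_s2^{T-s}$, so that $v_t\le\tau$ exactly when $y_t=1$. Draw $\theta$ uniformly from $(\mathbb R/6\mathbb Z)^d$ and let $a=\lfloor\theta\rfloor$. Let $P_\theta$ be the product distribution whose $i$th coordinate is $a_i+\mathsf{Ber}(\sin^2(\frac\pi2(\theta_i-a_i)))$. It is continuous and piecewise smooth in $\theta$. For almost every $\theta$, the score $\nabla_\theta\ln P_\theta$ has independent coordinates with mean $0$ and second moment $\pi^2$. Draw independent $x_t\sim P_\theta$ and uniform $i_t\in[d]$, and present
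\[
z_t=\bigl((v_t,\ x_t+3(1-y_t)\mathbf e_{i_t}),\ y_t\bigr).
\]
This sequence is realized by $h_{\tau,a}$.

Fix $t$, and condition on $y_s$ and $i_s$ for all $s<t$. This fixes $v_t$. The restriction $w=w_t(v_t,\cdot)$ is then a $(1,\delta)$-DP function of $x_1,\dots,x_{t-1}$ with finite range, where $\delta=1/(100T)$. Let $Q_\theta$ be its law, and let $\sigma_i(w)$ be the sign of $\partial_iQ_\theta(w)$. Writing $\Sigma_s=\nabla_\theta\ln P_\theta(x_s)$, we have
\[
\sum_i\|\partial_iQ_\theta\|_1=\sum_{s<t}\E\langle\sigma(w),\Sigma_s\rangle .
\]
Let $w'$ be the output when $x_s$ is resampled, so that $w'$ is independent of $\Sigma_s$. By privacy,
\[
\E|\langle\sigma(w),\Sigma_s\rangle|\le e\,\E|\langle\sigma(w'),\Sigma_s\rangle|+\delta\,\E\|\Sigma_s\|_1\le e\pi\sqrt d+\delta\pi d .
\]
Integrate along a segment of length $3$ in direction $i$, and average over uniform $\theta$ and $i$. This gives
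\[
\E\,\TV(Q_\theta,Q_{\theta+3\mathbf e_i})\le\frac{3\pi T}2\Bigl(\frac e{\sqrt d}+\delta\Bigr)<\frac15 .
\]

Let $F(\theta,\theta')=\Pr[w(x)=1]$ for independent $w\sim Q_\theta$ and $x\sim P_{\theta'}$. The probability of a mistake in round $t$ is at least $\frac12\E[1-F(\theta,\theta)+F(\theta,\theta+3\mathbf e_i)]$. By the last display and translation invariance,
\[
\E F(\theta,\theta+3\mathbf e_i)\ge\E F(\theta+3\mathbf e_i,\theta+3\mathbf e_i)-\tfrac15=\E F(\theta,\theta)-\tfrac15 .
\]
So each round is a mistake with probability at least $2/5$, and some fixed sequence attains the bound.
\end{proof}

\section{Discussion and future work}

Under approximate DP, an adversarial order of examples never makes a privately learnable problem unlearnable. In classification, an oblivious adversary does not change the rate $\sqrt{L^\star}+1/\eps$ either, apart from logarithms and a constant that depends on the class. Theorem~\ref{thm:lower} shows that this constant can be a tower in the private sample complexity. By Theorem~\ref{thm:main}, it is determined up to a polynomial by the shortest horizon at which condition (b) holds.

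Several questions remain. We have not optimized the logarithmic factors, and our algorithms enumerate very large sets. We do not prove that $\sqrt T/\eps$ is the right adaptive rate for classification, since the lower bound of~\citep{LY26} concerns learners that must output one of the experts. For general losses, Theorem~\ref{thm:general} gives only a very slow rate. It would be interesting to find the right rate for regression, and a combinatorial description of the horizon in (b).

\appendix

\section{Removing the dependence on $L^\star$}\label{app:doubling}

We use the private doubling scheme of Li and Ye~\citep{LY26}. Section~\ref{sec:alg} uses $T$ only as an upper bound on the number of rounds, so its lemmas apply to a run that is stopped early.

In epoch $i=1,2,\dots$, run a fresh copy of Algorithm~\ref{alg:main}, with fresh seeds, privacy parameters $(\eps/2,\delta)$ and $\eta=2^{-i/2}$. After each round, give $\AT$ the least loss of an expert within the current epoch. This query has sensitivity $1$. Use privacy parameter $\eps/2$ and threshold $2^i+\Delta_0$, where $\Delta_0=16\ln(2T^3)/\eps$. The epoch ends when $\AT$ halts.

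For fixed epoch boundaries, a changed example affects only one instance of $\AT$. The boundaries are therefore $(\eps/2,0)$-DP. Given the boundaries, it also affects only one copy of Algorithm~\ref{alg:main}. The learner is thus $(\eps,\delta)$-DP.

With probability at least $1-1/T$, all instances are accurate. Then the least loss in epoch $i$ is at most $2^i+2\Delta_0+1$, and it is at least $2^i$ if the instance halts. So every epoch that is started has $2^i\le2L^\star+2$. The least losses of the epochs sum to at most $L^\star$, and the boundaries are independent of the coins of the copies. By Lemma~\ref{lem:regret}, the expected regret is at most
\[
1+\sum_{i\ge1:\ 2^i\le2L^\star+2}\Bigl(2^{i/2}+2\Delta_0+1+\Gamma\bigl(2^{i/2}+2/\eps\bigr)\Bigr)=\bigl(K\log(T/\delta)\bigr)^{O(1)}\Bigl(\sqrt{L^\star}+\frac1\eps\Bigr).
\]

\section{Private tracking on a small pool}\label{app:track}

We combine fixed share~\citep{HW98} with the noise-replacement argument of Agarwal and Singh~\citep{AS17}. Two independent counters are used, so that the sharing step is independent of the noise being replaced.

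\begin{proof}[Proof of Lemma~\ref{lem:track}]
Let $L_t\in\mathbb R^P$ be the vector of cumulative losses. The tree mechanism~\citep{DNPR10} adds Laplace noise of scale $4PH/\eps$ to each coordinate of each dyadic partial sum. It is $(\eps/4,0)$-DP, and it releases $L_t+Y_t$ for $0\le t\le T$, with $Y$ independent of the losses. Add further independent noise so that each coordinate of each $Y_t$ is a sum of exactly $H$ such Laplace variables. All the vectors $Y_t$ then have the same law.

Run two independent copies, with noises $Y$ and $Y'$. With probability at least $1-1/T$, all their coordinates are at most $\zeta=O(P\log^3(PT)/\eps)$ in absolute value. Put $\lambda=8\zeta+\ln(ePT)/\eta$ and $L'_t=L_t+Y'_t$. Starting from $a_0(i)=1$, define
\[
a_t(i)=a_{t-1}(i)+\frac{e^{-4\eta\zeta}}{PT}\,e^{\eta L'_t(i)}\sum_{i'}a_{t-1}(i')e^{-\eta L'_t(i')} .
\]
In round $t+1$, play $i$ with probability proportional to $a_t(i)e^{-\eta(L_t(i)+Y_t(i))}$. This is a post-processing of the two counters, and so it is $(\eps/2,0)$-DP.

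The numbers $a_t$ do not depend on $Y$. The expected loss in each round is therefore unchanged if we replace $Y_t$ by $Y_0$. Make this replacement and assume the noise bound, whose failure costs at most $1$ in expectation. Write
\[
w_t(i)=a_t(i)e^{-\eta(L_t(i)+Y_0(i))},\qquad v_t(i)=w_{t-1}(i)e^{-\eta\ell_t(i)},\qquad W_t=\sum_iv_t(i).
\]
The recursion for $a_t$ gives
\[
v_t(i)+e^{-\eta\lambda}W_t\le w_t(i)\le v_t(i)+\frac{W_t}{PT}.
\]
Along a sequence with loss $L$ and $k$ switches, the left inequality yields $W_T\ge e^{-\eta(\zeta+L+k\lambda)}$.

Let $\hat L$ be the learner's expected loss given the noise. The right inequality, together with $e^{-\eta x}\le1-(1-e^{-\eta})x$ for $x\in[0,1]$, yields $W_T\le eP\,e^{\eta\zeta}\,e^{-(1-e^{-\eta})\hat L}$. Hence
\[
(1-e^{-\eta})\hat L\le\eta(L+k\lambda)+2\eta\zeta+\ln(eP)\le\eta\bigl(L+(k+1)\lambda\bigr).
\]
The lemma follows because $\eta/(1-e^{-\eta})\le1+\eta$.
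\end{proof}

\end{document}
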